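# Exact Error Bounds and Optimal Localized Reconstruction for Bandlimited Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a bandlimited graph signal from a sampling set whose quality is certified by a graph spectral proxy. Let $\rho<1$ be the ratio of the bandwidth to the cutoff frequency estimate of order $k$. Anis, Gadde and Ortega showed that variational reconstruction of order $m\ge k$ has relative error at most $2\rho^m$. For symmetric variation operators, we determine its worst case error exactly, for all $k$, $m$ and $\rho$. This error decays like $m^{-1/2}\rho^{2m}$. The method reads only the samples within $2m$ hops of the unsampled nodes. We also determine, again exactly, the smallest worst case error that any method, linear or not, can achieve from those samples. It decays like $m^{-1/2}\rho^{2m}(1+\sqrt{1-\rho})^{-4m}$, and it is attained by variational reconstruction with an explicit polynomial energy.

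## I. Introduction

Data collected on sensor, social and similarity networks are conveniently modeled as signals on the nodes of a graph. Often only some of the values can be observed, and the others must be inferred from a smoothness assumption. Sampling theory expresses this assumption as bandlimitedness in the eigenbasis of a variation operator $L$, such as the graph Laplacian. On a large graph that basis is expensive to compute, so one looks for methods and guarantees that involve only powers of $L$.

Anis, Gadde and Ortega [1] developed such a theory. They attach to a sampling set $S$ a cutoff frequency estimate $\Omega_k(S)$, computed from $L^k$, and consider the reconstruction

$$\hat f_m=\arg\min\{\|L^my\| : y_S=f_S\}.\tag{1}$$

Their main error bound [1, Theorem 2] states that, for a signal of bandwidth at most $\omega$ and any $k\le m$,

$$\|\hat f_m-f\|\le 2\rho^m\|f\|,\qquad \rho=\omega/\Omega_k(S).\tag{2}$$

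This raises two questions: 1. What is the true worst case error of (1)? 2. What is the best error that any equally localized method can guarantee under the same hypothesis? We answer both exactly.

### A. Related work

*1) Variational approaches:* Pesenson [2] introduced variational splines on graphs and proved the version of (2) with $k=1$. Later work gives error estimates in terms of graph partitions [3] or norming sets [4], and extends spectral proxies to multigraphs [5].

In spline and kernel interpolation, a classical duality argument doubles the convergence rate for sufficiently smooth targets [6]–[8]. Applied to (1), it gives the relative error $\rho^{2m}$. We do not claim that step as new, and we take $\rho^{2m}$ as the bound to be improved.

*2) Localized and minimax approaches:* Truncated Chebyshev expansions of low-pass filters are used for iterative reconstruction in [9]. Optimal recovery [11] has been applied to graph signals in [10], for a fixed graph and a bound on the Laplacian quadratic form. To our knowledge, the minimax error for given locality and given $\Omega_k(S)$ has not been determined before.

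Our tools are classical: the duality of optimal recovery [11], the weighted Chebyshev polynomials of Markov, Bernstein and Szegő [12], and the correspondence between measures and birth–death chains [13].

### B. Contributions of this work

1. We replace $2\rho^m$ in (2) by the best possible constant for every $k$, $m$ and $\rho<1$ (Theorem 1). It is strictly smaller than $\rho^{2m}$ whenever $k<m$.
2. We find the exact minimax error of all $n$-hop reconstruction methods, together with an energy that attains it (Theorem 2). At $n=2m$, the locality of (1), it is smaller than $\rho^{2m}$ by a factor exponential in $m$.
3. We show that an ordinary Chebyshev filter is within a factor $11$ of this optimum, uniformly in all parameters (Corollary 1). The order needed for accuracy $\delta$ falls from $O((1-\rho)^{-1}\log(1/\delta))$ to $O((1-\rho)^{-1/2}\log(1/\delta))$.

Section II fixes the setting. Sections III and IV answer the first and second questions. Section V compares the bounds numerically, and Section VI concludes. Two lemmas are proved in the Appendix.

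## II. Background

### A. Notation

The graph $G$ has node set $V$ of size $N$, and signals are vectors in $\mathbb R^N$ with the Euclidean norm. For $S\subsetneq V$, we write $f_S$ for the restriction of a signal and $A_S$ for a principal submatrix. The space of signals vanishing on $S$ is $L_2(S^c)$. Hops are counted along the nonzero entries of $L$.

### B. Frequency and spectral proxies

Let $L$ be symmetric and positive semidefinite, with eigenvalues $\lambda_1\le\dots\le\lambda_N$ and orthonormal eigenvectors $u_i$. The space $PW_\omega(G)$ is spanned by the $u_i$ with $\lambda_i\le\omega$. The cutoff estimate of [1] is

$$\Omega_k(S)=\min_{0\ne\phi\in L_2(S^c)}\left(\|L^k\phi\|/\|\phi\|\right)^{1/k}.\tag{3}$$

We fix an integer $k\ge1$ and $\rho\in(0,1)$, put $R=\rho^{-2k}$, and assume

$$0<\omega\le\rho\,\Omega_k(S).\tag{4}$$

*In proofs, we rescale $L$ so that $\omega=1$.*

The spectral measure of a unit vector $\phi$ is $\mu_\phi=\sum_i(u_i^\top\phi)^2\delta_{\lambda_i}$. Call a finitely supported probability measure $\mu$ on $[0,\infty)$ *feasible* if $\int\lambda^{2k}d\mu\ge R$. Then (4) says that $\mu_\phi$ is feasible for every unit $\phi\in L_2(S^c)$.

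### C. Choice of variation operator

Our setting covers all symmetric operators in [1, Table I], including the hub-authority and random walk operators for directed graphs. It also covers the undirected random walk Laplacian if norms are weighted by the degrees.

The bound (2) is stated in [1] for nonsymmetric operators too, but there it can fail. Take the undirected path on nodes $1,2,3,4$, and add $d$ nodes, each with one link pointing to node $1$. Let $L=I-W$, where $W$ is the row-normalized adjacency matrix. The vector $u=(1,\frac12,-\frac12,-1,2,\dots,2)$ satisfies $Lu=u/2$. Hence $f=u-2\cdot\mathbf 1$ has bandwidth $1/2$, and $\|f\|^2=37/2$.

For $S^c=\{1\}$ we have $\Omega_1(S)^2=d+5/4$, so the right side of (2), with $k=m=1$, tends to zero as $d\to\infty$. The actual error is $(d-3/8)/(d+5/4)$, which tends to one. Some assumption such as symmetry is therefore necessary.

## III. Exact Error of Variational Reconstruction

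### A. Reduction to spectral measures

For a real polynomial $q$, define

$$\hat f_q=\arg\min\{y^\top q(L/\omega)\,y : y_S=f_S\}.\tag{5}$$

The choice $q(\lambda)=\lambda^{2m}$ gives (1). The following form of the doubling argument keeps track of the spectral measure of the error.

**Lemma 1.** *Suppose that every feasible $\mu$ satisfies*

$$\int q\,d\mu>0\quad\text{and}\quad\Big(\int_{[0,1]}q^2d\mu\Big)^{1/2}\le C\int q\,d\mu .$$

*Then, under (4), problem (5) has a unique solution, and $\|\hat f_q-f\|\le C\|f\|$ for all $f\in PW_\omega(G)$.*

*Proof.* The first condition makes $q(L)_{S^c}$ positive definite, so the solution exists and is unique. The error $e=f-\hat f_q$ lies in $L_2(S^c)$ and satisfies

$$\phi^\top q(L)e=\phi^\top q(L)f\qquad\text{for all }\phi\in L_2(S^c).\tag{6}$$

If $e\neq0$, take $\phi=e/\|e\|$. The left side equals $\|e\|\int q\,d\mu_\phi$. Since $f$ is bandlimited, the right side is at most $(\int_{[0,1]}q^2d\mu_\phi)^{1/2}\|f\|$. ∎

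### B. Worst case error

**Theorem 1.** *Let $m\ge k$, and define*

$$E_{k,m}(\rho)=\sup_{0<p<1}\frac{\sqrt p}{p+(1-p)^{1-m/k}(\rho^{-2k}-p)^{m/k}}.$$

*Under (4), every $f\in PW_\omega(G)$ satisfies*

$$\|\hat f_m-f\|\le E_{k,m}(\rho)\,\|f\|.$$

*No smaller constant is valid, even for Laplacians of unweighted regular graphs. Moreover, $E_{m,m}(\rho)=\rho^{2m}$ and*

$$E_{k,m}(\rho)\le\frac{\rho^{2m}}{\sqrt{1+2\kappa}},\qquad \kappa=\frac mk(1-\rho^{2k})-(1-\rho^{2m}),\tag{7}$$

*where $\kappa>0$ if $k<m$. As $m\to\infty$ with $k$ and $\rho$ fixed,*

$$E_{k,m}(\rho)\sim\rho^{2m}\sqrt{\frac{k}{2\mathrm e\,m\,(1-\rho^{2k})}}.\tag{8}$$

We prove this for a class of filters that will be needed again later. Call a real polynomial $H$ of degree $m\ge k$ *admissible* if all its zeros lie in $[0,1)$ and $|H|\le H(1)=1$ on $[0,1]$. Let $a$ be its largest zero. Put $g(x)=H(x^{1/(2k)})^2$ for $x\ge a^{2k}$, and $g(x)=0$ for $0\le x<a^{2k}$. For $0\le p<1$, define

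$$x_p=\frac{R-p}{1-p},\qquad \Delta(p)=p+(1-p)g(x_p),\qquad E_H=\sup_{0<p<1}\frac{\sqrt p}{\Delta(p)}.$$

**Proposition 1.** *For admissible $H$ and $q=H^2$, the worst case relative error of (5) under (4) equals $E_H$. It is approached on unweighted regular graphs. Further, $\Delta$ is nondecreasing, and*

$$E_H\le\frac1{g(R)\sqrt{1+2\kappa_H}},\qquad \kappa_H=\frac{1-g(R)+(R-1)g'(R)}{g(R)}\ge0.\tag{9}$$

*Proof. Convexity.* By Rolle's theorem, all $2m-1$ zeros of $q'$ lie in $[0,a]$. Thus $q'(\lambda)/\lambda^{2k-1}$ is a positive constant times a product of factors $1-a'/\lambda$ and $\lambda-a'$, with $a'\in[0,a]$. It is therefore positive and nondecreasing for $\lambda>a$. It follows that $g$ is convex and nondecreasing on $[0,\infty)$. Also, $g(\lambda^{2k})\le q(\lambda)$ and $g(1)=1$. Convexity gives $\kappa_H\ge0$ and

$$\Delta'(p)=1-g(x_p)+(x_p-1)g'(x_p)\ge0 .$$

*Upper bound.* Let $\mu$ be feasible and $p=\mu([0,1])$. Since $R>1$, we have $p<1$. Let $\ell$ be the tangent to $g$ at any point greater than $1$. The function $g-\ell$ is nonnegative everywhere and nonincreasing on $[0,1]$, while $\ell$ is nondecreasing. Hence

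$$\int q\,d\mu\ge\ell(R)+p\,(1-\ell(1)).\tag{10}$$

Choose the tangent at $x_p$. Since $R=p+(1-p)x_p$, the right side becomes $\Delta(p)>0$. As $\int_{[0,1]}q^2d\mu\le p$, Lemma 1 applies with $C=E_H$.

Next apply (10), with the tangent at $R$, to the measure with mass $p$ at $1$ and mass $1-p$ at $x_p^{1/(2k)}$. This gives

$$\Delta(p)\ge g(R)(1+\kappa_Hp).\tag{11}$$

Now (9) follows from $(1+\kappa_Hp)^2\ge p(1+2\kappa_H)$.

*Sharpness.* Fix $p\in(0,1)$ and $b>x_p^{1/(2k)}$. On $\{1,\dots,n_1\}\times\{1,\dots,n_2\}$, join two nodes if they agree in exactly one coordinate. The Laplacian of this regular graph, divided by $n_2$, is

$$L=\frac{n_1}{n_2}\,\Pi_1\otimes I+I\otimes\Pi_2,\qquad \Pi_i=I-\mathbf 1\mathbf 1^\top/n_i .$$

Take $S^c=\mathcal A\times\{1\}$, and let $\phi$ be its normalized indicator. Let the sizes tend to infinity with $n_1/n_2\to b-1$ and $|\mathcal A|/n_1\to p$.

By symmetry, $(L^{2k})_{S^c}$ and $q(L)_{S^c}$ are combinations of the identity and the all-ones matrix. So $\phi$ and the zero-sum vectors on $S^c$ are eigenvectors of both. The spectral measure of $\phi$ tends to $p\delta_1+(1-p)\delta_b$, and that of a zero-sum unit vector tends to $\delta_b$. Hence $\Omega_k(S)^{2k}\to p+(1-p)b^{2k}>R$, and (4) eventually holds.

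Let $f$ be the unit vector proportional to $\mathbf 1\otimes\Pi_2(1,0,\dots,0)^\top$. Then $Lf=f$ and $\phi^\top f\to\sqrt p$. By (6),

$$\|e\|\ge\phi^\top e=\frac{\phi^\top f}{\phi^\top q(L)\phi}\longrightarrow\frac{\sqrt p}{p+(1-p)q(b)} .$$

Letting $b$ decrease to $x_p^{1/(2k)}$ gives $\sqrt p/\Delta(p)$. ∎

*Proof of Theorem 1.* Take $H(\lambda)=\lambda^m$, so that $g(x)=x^\gamma$ with $\gamma=m/k$. Everything except (8) follows from Proposition 1, using strict convexity when $\gamma>1$.

For (8), put $p=t/\gamma$. Then $R^{-\gamma}\Delta(t/\gamma)\to \mathrm e^{t(1-1/R)}$ uniformly for bounded $t$. Since $\kappa/\gamma\to1-1/R$, inequality (11) bounds $\sqrt t\,R^\gamma/\Delta(t/\gamma)$ by $O(t^{-1/2})$, uniformly for large $\gamma$. Therefore

$$\sqrt\gamma\,R^\gamma E_{k,m}(\rho)\to\max_{t>0}\sqrt t\,\mathrm e^{-t(1-1/R)}=\big(2\mathrm e(1-1/R)\big)^{-1/2}.\qquad∎$$

When $\omega\ge\Omega_k(S)>0$, the factor $2$ in (2) can still be removed. Indeed, (6) gives $\|L^me\|\le\|L^mf\|$, and Jensen's inequality gives $\Omega_m(S)\ge\Omega_k(S)$.

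## IV. Optimal Localized Reconstruction

Theorem 1 shows that any further gain requires a different method. We compare methods that have access to the same samples.

**Definition 1.** An *$n$-hop method* is any rule that estimates $f_{S^c}$ from the samples lying within $n$ hops of $S^c$. It may be nonlinear and may depend arbitrarily on $L$, $S$, $\omega$ and $\rho$.

With $Q=q(L/\omega)$, the solution of (5) on $S^c$ is $-Q_{S^c}^{-1}Q_{S^cS}f_S$. Thus (5) is an $n$-hop method when $\deg q\le n$. In particular, (1) is a $2m$-hop method.

### A. Extremal polynomials

Fix $n\ge2k$, and let $\Lambda(\zeta)=(1+\zeta)^2/(4\zeta)$. This map sends the unit circle onto $[0,1]$, and $(0,1)$ onto $(1,\infty)$. It satisfies

$$(1-z\zeta)(1-z/\zeta)=4z\big(\Lambda(z)-\Lambda(\zeta)\big).\tag{12}$$

For $c\ge1$ and $0\le j<2k$, let $z_j$ be the unique solution of $\Lambda(z_j)=c^{1/(2k)}\mathrm e^{\mathrm i\pi j/k}$ with $|z_j|\le1$. Define

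$$h_c(\zeta)=\sqrt c\,\prod_{j=0}^{2k-1}\frac{1-z_j\zeta}{1+z_j}.$$

The $z_j$ depend continuously on $c$ and form a set closed under conjugation. So $h_c$ is a real polynomial, positive on $(0,1)$. By (12),

$$h_c(\zeta)\,h_c(1/\zeta)=c-\Lambda(\zeta)^{2k}.\tag{13}$$

Define $P_c$ and $s_c$ by

$$P_c(\Lambda(\zeta))=\frac{\zeta^{-n}h_c(\zeta)+\zeta^nh_c(1/\zeta)}2,\qquad s_c=\sup_{0<z<1}\big(-z^nh_c(1/z)\big).\tag{14}$$

The first expression is a Laurent polynomial invariant under $\zeta\mapsto1/\zeta$, so $P_c$ is a real polynomial of degree $n$. Since $n\ge2k$, the function $z^nh_c(1/z)$ is a polynomial, so $s_c$ is finite and continuous in $c$. By (13), $s_c>0$.

**Lemma 2.** *Let $c\ge1$.*

*(a) $P_c(\lambda)^2\le c-\lambda^{2k}$ on $[0,1]$.*

*(b) For $s>0$, the inequality $s^2+2sP_c(\lambda)\ge\lambda^{2k}-c$ holds for all $\lambda>1$ if and only if $s\ge s_c$.*

*(c) If a real polynomial $P$ of degree at most $n$ satisfies $P(\lambda)^2\le c-\lambda^{2k}$ on $[0,1]$, then $P\le P_c$ on $(1,\infty)$.*

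Part (c) is the classical extremal property of these polynomials [12]. A proof of the whole lemma is in the Appendix.

### B. Best method of given locality

**Theorem 2.** *Let $n\ge2k$, and define*

$$E^{\rm opt}_{k,n}(\rho)=\min_{1\le c\le R}\frac{s_c}{\sqrt{s_c^2+R-c}},\qquad R=\rho^{-2k}.\tag{15}$$

1. *Let $c$ attain the minimum, and put $q=s_c+P_c$. Under (4), problem (5) has a unique solution, and every $f\in PW_\omega(G)$ satisfies*
$$\|\hat f_q-f\|\le E^{\rm opt}_{k,n}(\rho)\,\|f\|.$$
2. *For every $0<\varepsilon<E^{\rm opt}_{k,n}(\rho)$, there are a connected weighted graph, with combinatorial Laplacian $L$, and a set $S$ satisfying (4), on which every $n$-hop method has error greater than $\varepsilon\|f\|$ for some $f\in PW_\omega(G)$.*

For the second part we first construct an unfavorable spectral measure. The next lemma, proved in the Appendix, turns it into a graph.

**Lemma 3.** *Let $\mu$ be a finitely supported probability measure on $[0,\infty)$ with at least $n+1$ atoms in $[0,1)$, one of them at $0$. Let $F$ be a real function vanishing on $(1,\infty)$, and let $\varepsilon>0$. Suppose that*

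$$\int F^2d\mu<1,\qquad\int\lambda^{2k}d\mu>R,\qquad\int(F-\varepsilon)\lambda^jd\mu=0\quad(0\le j\le n).\tag{16}$$

*Then there are a connected weighted graph, a set $S$ with $\Omega_k(S)\ge1/\rho$, and $f\in PW_1(G)$ such that $\|f\|<1$, $\|f_{S^c}\|=\varepsilon$, and $f$ vanishes at all sampled nodes within $n$ hops of $S^c$.*

*Proof of Theorem 2. Part 1.* By Lemma 2(a) and (b), for all $\lambda\ge0$,

$$2s_c\,q(\lambda)\ge q(\lambda)^2\,\mathbf 1_{[0,1]}(\lambda)+s_c^2+\lambda^{2k}-c .$$

Integrate against a feasible $\mu$, and write $B=\int_{[0,1]}q^2d\mu$. We obtain

$$2s_c\int q\,d\mu\ge B+(s_c^2+R-c)\ge2\sqrt B\,\sqrt{s_c^2+R-c}.$$

The middle expression is positive, so Lemma 1 applies.

*Part 2.* Note that $\varepsilon<1$. Let

$$X=([0,1]\times\mathbb R)\cup((1,\infty)\times\{0\}),$$

and define $\Psi:X\to\mathbb R^{n+3}$ by

$$\Psi(\lambda,t)=\big((\varepsilon-t)(1,\lambda,\dots,\lambda^n),\ t^2-1,\ R-\lambda^{2k}\big).$$

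We claim that the convex hull of $\Psi(X)$ meets $\{0\}^{n+1}\times(-\infty,0)^2$.

Suppose not. Separating the two convex sets gives a polynomial $q$ of degree at most $n$ and numbers $\alpha,\beta\ge0$, not all zero, such that

$$2(\varepsilon-t)q(\lambda)+\alpha(t^2-1)+\beta(R-\lambda^{2k})\ge0\quad\text{on }X.\tag{17}$$

If $\alpha=0$, varying $t$ forces $q=0$ on $[0,1]$, hence everywhere. Letting $\lambda\to\infty$ then forces $\beta=0$, which is excluded. So we may assume $\alpha=1$.

Taking $t=q(\lambda)$ in (17) gives

$$(q(\lambda)-\varepsilon)^2\le\beta(R-\lambda^{2k})-(1-\varepsilon^2)\quad\text{on }[0,1].$$

In particular, $\beta>0$. Put

$$c=R-\frac{1-\varepsilon^2}\beta,\qquad s=\frac\varepsilon{\sqrt\beta},\qquad P=\frac{q-\varepsilon}{\sqrt\beta}.$$

Then $P^2\le c-\lambda^{2k}$ on $[0,1]$, so $1\le c<R$. Also, $1/\beta=s^2+R-c$.

Taking $t=0$ in (17) now gives $s^2+2sP(\lambda)\ge\lambda^{2k}-c$ for $\lambda>1$. By Lemma 2(c), the same holds with $P_c$ in place of $P$. Lemma 2(b) yields $s\ge s_c$, and therefore

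$$\varepsilon=\frac s{\sqrt{s^2+R-c}}\ge\frac{s_c}{\sqrt{s_c^2+R-c}}\ge E^{\rm opt}_{k,n}(\rho).$$

This contradiction proves the claim.

So there is a finitely supported probability measure on $X$ under which the first $n+1$ coordinates of $\Psi$ have mean zero and the last two have negative mean. Mix in a small mass at points $(\lambda,\varepsilon)$ for $n+1$ distinct values $\lambda\in[0,1)$, including $0$. This preserves the equalities and the strict inequalities. Let $\mu$ be the distribution of $\lambda$, and let $F(\lambda)$ be the conditional mean of $t$. By Jensen's inequality, (16) holds.

Take the graph and signal from Lemma 3. An $n$-hop method receives the same data for $f$ and $-f$. These signals differ by $2\varepsilon$ in norm on $S^c$. For one of them, the error is at least $\varepsilon>\varepsilon\|f\|$. ∎

### C. A simple nearly optimal energy

Let $T_m$ be the Chebyshev polynomial of degree $m$. The filter $H(\lambda)=T_m(2\lambda-1)$ is admissible. It leads to the reconstruction

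$$\arg\min\{\|T_m(2L/\omega-I)\,y\| : y_S=f_S\},\tag{18}$$

which requires knowledge of $\omega$, but not of $k$ or $\rho$. Write $E_T$ for its worst case error, given by Proposition 1, and put

$$\eta=\frac{1-\sqrt{1-\rho}}{1+\sqrt{1-\rho}}=\frac\rho{(1+\sqrt{1-\rho})^2}.$$

**Corollary 1.** *For all $m\ge k$ and $\rho\in(0,1)$,*

$$\frac{E_T}{11}\le E^{\rm opt}_{k,2m}(\rho)\le E_T\le4\eta^{2m}\le4\mathrm e^{-4m\sqrt{1-\rho}}.\tag{19}$$

*For fixed $k$ and $\rho$, both $E_T$ and $E^{\rm opt}_{k,2m}(\rho)$ are $\Theta(m^{-1/2}\eta^{2m})$.*

*Proof.* Since (18) is a $2m$-hop method, Theorem 2 gives $E^{\rm opt}_{k,2m}\le E_T$. For $0<z<1$,

$$T_m(2\Lambda(z)-1)=\tfrac12(z^m+z^{-m})\ge\tfrac12z^{-m}.$$

As $\Lambda(\eta)=1/\rho$, (9) gives $E_T\le\min(1,4\eta^{2m})$. The last inequality in (19) follows from $\log\frac{1+u}{1-u}\ge2u$.

For the first inequality, let $n=2m$ and $\tau=\inf_{1\le c<R}s_c/\sqrt{R-c}$. Fix $p\in(0,1)$, and write $b=x_p^{1/(2k)}=\Lambda(z)$ with $0<z<1$. For $|\zeta|=1$ and $\lambda=\Lambda(\zeta)$, convexity of $\lambda^{2k}$ and (12) give

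$$|h_c(\zeta)|^2\le b^{2k}-\lambda^{2k}\le(x_p-1)\frac{b-\lambda}{b-1}=(x_p-1)\frac{|1-z\zeta|^2}{(1-z)^2}.$$

The maximum principle, applied to $h_c(\zeta)/(1-z\zeta)$, yields $h_c(z)\le2\sqrt{x_p-1}$. By (13) and the arithmetic–geometric mean inequality,

$$s_c\ge\frac{z^{2m}(x_p-c)}{h_c(z)}\ge z^{2m}\sqrt{\frac{(x_p-R)(R-c)}{x_p-1}}=z^{2m}\sqrt{p\,(R-c)}.$$

Consequently,

$$\tau\ge\sqrt p\,z^{2m}\ge\frac{\sqrt p}{4g(x_p)}\ge\frac{1-p}4\cdot\frac{\sqrt p}{\Delta(p)}.\tag{20}$$

For $p\le1/3$, this gives $\sqrt p/\Delta(p)\le6\tau$. For larger $p$, monotonicity of $\Delta$ gives $\sqrt p/\Delta(p)\le1/\Delta(1/3)\le6\sqrt3\,\tau$. Thus $E_T^2\le108\tau^2$, and

$$(E^{\rm opt}_{k,2m})^{-2}=1+\tau^{-2}\le109\,E_T^{-2}.$$

This proves (19).

Finally, fix $k$ and $\rho$. Taking $p=1/(m+1)$ gives $z=\eta(1-O(1/m))$, so (20) gives a lower bound of order $m^{-1/2}\eta^{2m}$. Since the zeros of $H$ are nonnegative, $Rg'(R)/g(R)\ge m/k$. Hence $\kappa_H\ge(m/k)(1-1/R)-1$, and (9) gives the matching upper bound. ∎

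### D. Finding a sampling set

The results above hold for any set satisfying (4). Such sets can be found by rank-revealing factorizations [16]. We note that the greedy algorithm of [1] also provides them. Starting from the empty set, it repeatedly adds a node at which a minimizer in (3) has largest magnitude. The following is a direct application of the determinant argument of DeVore, Petrova and Wojtaszczyk [14] (see also [15]).

**Proposition 2.** *If $2\le 2r\le N$, the set $S$ obtained after $2r-1$ greedy steps satisfies*

$$\Omega_k(S)\ge\big((4r+2)N\big)^{-1/(2k)}\lambda_{r+1}.$$

*Proof.* Assume $\lambda_{r+1}>0$, and put $\theta=N(\Omega_k(S)/\lambda_{r+1})^{2k}$. For $0\le t<2r$, let $\phi_t$ be the minimizer after $t$ steps and $v_t$ the node it selects. Scale so that $\phi_t(v_t)=\|\phi_t\|_\infty=1$.

The matrix $M=(\phi_t(v_i))_{i,t}$ is triangular with unit diagonal and entries bounded by $1$. So its $r$ largest squared singular values have mean at most $2r+1$.

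Since $\Omega_k$ is monotone in the set, $\|L^k\phi_t\|^2\le N\Omega_k(S)^{2k}$. Each $\phi_t$ is thus within squared distance $\theta$ of the span of $u_1,\dots,u_r$. By the Eckart–Young theorem, the other $r$ squared singular values have mean at most $2\theta$. Therefore $1=(\det M)^2\le((4r+2)\theta)^r$. ∎

### E. Complexity and implementation issues

Applying the system matrix in (5) takes $\deg q$ products with $L$. At $n=2m$, the new energies therefore need as many products per solver iteration as (1). In all cases, the condition number may grow exponentially with the degree. Our results concern the exact minimizer for noiseless samples and do not bound the number of iterations.

The lower bound in Theorem 2 is a worst case over graphs. Smaller errors can be possible on a particular graph.

## V. Numerical Examples

Table I evaluates the closed-form bounds. All four columns use the same hypothesis and the same number of hops.

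**Table I.** Relative error bounds for $k=1$ and $m=10$.

| $\rho$ | Bound (2), from [1] | Doubling, $\rho^{2m}$ | Bound (7) | Bound (19), $4\eta^{2m}$ |
|---|---|---|---|---|
| $0.5$ | $2.0\cdot10^{-3}$ | $9.5\cdot10^{-7}$ | $2.5\cdot10^{-7}$ | $2.0\cdot10^{-15}$ |
| $0.9$ | $0.70$ | $0.12$ | $0.070$ | $8.2\cdot10^{-6}$ |
| $0.99$ | $1.8$ | $0.82$ | $0.80$ | $0.072$ |

## VI. Conclusion

We determined what the cutoff estimate $\Omega_k(S)$ guarantees for localized reconstruction of bandlimited signals. For the usual variational method, the sharp constant is $E_{k,m}(\rho)$. Among all $n$-hop methods, it is $E^{\rm opt}_{k,n}(\rho)$, and an explicit polynomial energy attains it.

Two questions remain. Our extremal graphs have no uniform bound on their degrees, and it would be useful to know the minimax error under such a bound. It would also be useful to find the optimal energy when the samples are noisy.

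## Appendix: Extremal Polynomials and Extremal Graphs

*Proof of Lemma 2.* (a) For $|\zeta|=1$, the value $P_c(\Lambda(\zeta))$ is the real part of $\zeta^{-n}h_c(\zeta)$. Apply (13).

(b) For $\lambda=\Lambda(z)$ with $0<z<1$, equations (13) and (14) give

$$s^2+2sP_c(\lambda)+c-\lambda^{2k}=\big(s+z^{-n}h_c(z)\big)\big(s+z^nh_c(1/z)\big).$$

The first factor is positive. The second is nonnegative for all such $z$ exactly when $s\ge s_c$.

(c) First let $c>1$, so that all $|z_j|<1$. For $\lambda=\cos^2(\vartheta/2)$ with $0\le\vartheta\le\pi$,

$$P_c(\lambda)=\sqrt{c-\lambda^{2k}}\,\cos\Big(n\vartheta-\sum_j\arg(1-z_j\mathrm e^{\mathrm i\vartheta})\Big),$$

with principal values of the arguments. The phase is continuous. By conjugate symmetry, it equals $0$ at $\vartheta=0$ and $n\pi$ at $\vartheta=\pi$. Hence there are points $1=a_0>a_1>\dots>a_n\ge0$ with $P_c(a_j)=(-1)^j\sqrt{c-a_j^{2k}}$.

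The Lagrange polynomials $\ell_j$ of these points have sign $(-1)^j$ on $(1,\infty)$. So, for $b>1$,

$$P(b)=\sum_j\ell_j(b)P(a_j)\le\sum_j|\ell_j(b)|\sqrt{c-a_j^{2k}}=P_c(b).$$

The case $c=1$ follows by letting $c$ decrease to $1$. ∎

*Proof of Lemma 3. Perturbation.* Suppose the atoms and weights of $\mu$ are changed slightly, with no atom leaving $[0,1]$, and each atom keeps its value of $F$. The equalities in (16) can be restored by a small change of $F$ at $n+1$ atoms in $[0,1)$, because this is a nonsingular Vandermonde system. The strict inequalities persist. In particular, we may assume that $\mu$ has no atom at $1$.

Let $\mu$ have $d+1$ atoms, so that $d>n$. In the basis of orthonormal polynomials of $\mu$, with suitable signs, multiplication by $\lambda$ is a symmetric tridiagonal matrix $J=(J_{ij})_{i,j=0}^d$ with $J_{i,i+1}<0$. Its spectral measure at the first coordinate vector is $\mu$. Its smallest eigenvalue is $0$, so the Perron–Frobenius theorem gives a positive vector $\xi$ with $J\xi=0$.

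Perturb $\xi$ to have rational entries, and adjust the diagonal of $J$ to keep $J\xi=0$. Zero remains the smallest eigenvalue, since its eigenvector is positive. The eigenvalues are simple, so $\mu$ changes arbitrarily little, and we can retain (16). After scaling, the $\xi_i$ are positive integers.

*The graph.* Take disjoint layers $V_0,\dots,V_d$ with $|V_i|=\xi_i^2$. Join every node of $V_i$ to every node of $V_{i+1}$ with weight $-J_{i,i+1}/(\xi_i\xi_{i+1})$. Also join all pairs in $V_0$ with weight $1/\rho$.

Since $J\xi=0$, the total weight from a node of $V_i$ to the other layers is $J_{ii}$. It follows that the orthonormal vectors $\chi_i=\mathbf 1_{V_i}/\xi_i$ satisfy

$$L\chi_i=\sum_jJ_{ji}\chi_j .$$

In particular, $\chi_0$ has spectral measure $\mu$.

Set $S=V\setminus V_0$. The zero-sum vectors supported on $V_0$ are orthogonal to all $\chi_i$, and they are eigenvectors of $L$ with eigenvalue $J_{00}+|V_0|/\rho\ge1/\rho$. Together with $\|L^k\chi_0\|^2>R$, this gives $\Omega_k(S)\ge1/\rho$.

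*The signal.* Let $f=F(L)\chi_0$. Then $f\in PW_1(G)$, $\|f\|<1$, and $f$ is constant on each layer. By (16), the vector $f-\varepsilon\chi_0$ is orthogonal to $\chi_0,L\chi_0,\dots,L^n\chi_0$. These have the same span as $\chi_0,\dots,\chi_n$. Therefore $f=\varepsilon\chi_0$ on $V_0\cup\dots\cup V_n$, which is exactly the set of nodes within $n$ hops of $S^c$. ∎

## References

[1] A. Anis, A. Gadde and A. Ortega, "Efficient sampling set selection for bandlimited graph signals using graph spectral proxies," *IEEE Trans. Signal Process.*, vol. 64, 2016. arXiv:1510.00297.

[2] I. Pesenson, "Variational splines and Paley–Wiener spaces on combinatorial graphs," *Constr. Approx.*, vol. 29, 2009.

[3] J. P. Ward, F. J. Narcowich and J. D. Ward, "Interpolating splines on graphs for data science applications," arXiv:1806.10695.

[4] W. Erb, "Graph signal interpolation with positive definite graph basis functions," arXiv:1912.02069.

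[5] A. Parada-Mayorga, "Sampling of signals on multigraphs: From removable and uniqueness sets to spectral proxies," arXiv:2610.25643.

[6] R. Schaback, "Superconvergence of kernel-based interpolation," arXiv:1607.04219.

[7] I. H. Sloan and V. Kaarnioja, "Doubling the rate: Improved error bounds for orthogonal projection with application to interpolation," arXiv:2308.06052.

[8] T. Karvonen, G. Santin and T. Wenzel, "General superconvergence for kernel-based approximation," arXiv:2505.11435.

[9] S. K. Narang, A. Gadde, E. Sanou and A. Ortega, "Localized iterative methods for interpolation in graph structured data," arXiv:1310.2646.

[10] S. Foucart, C. Liao and N. Veldt, "On the optimal recovery of graph signals," arXiv:2304.00474.

[11] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*, Plenum, 1977.

[12] N. I. Achieser, *Theory of Approximation*, Ungar, 1956.

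[13] S. Karlin and J. McGregor, "The differential equations of birth-and-death processes, and the Stieltjes moment problem," *Trans. Amer. Math. Soc.*, vol. 85, 1957.

[14] R. DeVore, G. Petrova and P. Wojtaszczyk, "Greedy algorithms for reduced bases in Banach spaces," *Constr. Approx.*, vol. 37, 2013.

[15] M. A. Gilles, "Convergence rates for pivoted QR and LU," arXiv:2607.26863.

[16] M. Gu and S. C. Eisenstat, "Efficient algorithms for computing a strong rank-revealing QR factorization," *SIAM J. Sci. Comput.*, vol. 17, 1996.
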